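\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\N}{\mathcal{N}_{\theta}}
\newcommand{\bK}{\mathbf{K}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{On the remainder in Meckes' problem\\ for circular $\beta$-ensembles on an arc}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the number of points of the circular $\beta$-ensemble of size $n$ on an arc of length $\theta$. Let $z_j$ be the zeros of its generating polynomial and put $p_j=1/(1+|z_j|)$. For $\beta=2$ the $p_j$ are the eigenvalues of the kernel on the arc, and Kryvonos and Saff found the average of $|G(x,n)|=\#\{j:p_j>Ce^{-xn}\}$ over an interval of $x$ with remainder $o(n)$. We determine how far this remainder can be reduced, for every $\beta>0$. The formula holds without averaging, with error $O(\log(2+1/x))$ uniformly in $n$ and $\theta$, whenever $x>0$ and $Ce^{-xn}\le 1/2$. For fixed $\theta$ and a closed averaging interval inside $(0,\beta\log\cot(\theta/8))$, the remainder tends to an explicit limit. This limit vanishes for all such intervals only if $\beta=2$ and $C=1$, and it shows that the logarithm is necessary if $C\ne1$. The proofs rest on a concentration inequality for log gases on the circle that requires no assumption on the weight.
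\end{abstract}

\section{Introduction}

For $n\in\mathbb N$ and $\beta>0$, the \textit{circular $\beta$-ensemble} consists of $n$ random angles $\theta_1,\dots,\theta_n\in[-\pi,\pi)$ with joint density proportional to $\Delta^\beta$, where
$$
\Delta:=\prod_{i<j}|e^{i\theta_i}-e^{i\theta_j}|.
$$
The case $\beta=2$ describes the eigenvalues of a Haar unitary matrix. For $0<\theta<2\pi$, let $\N$ be the number of angles in the arc $A:=[-\theta/2,\theta/2]$, and write
$$
P_k:=\mathbb P[\N=k],\qquad F(z):=\sum_{k=0}^nP_kz^k .
$$
Denote the zeros of $F$ by $z_1,\dots,z_n$ and put $p_j:=1/(1+|z_j|)$.

When the zeros are real, $\N$ is distributed as a sum of independent Bernoulli variables with parameters $p_j$. For $\beta=2$ this follows from the determinantal structure, and the $p_j$ are the eigenvalues of the kernel restricted to $A$. P.~J.~Forrester and J.~L.~Lebowitz \cite{FL} raised the question of real zeros for general $\beta$. The recent preprint \cite{Real} answers it affirmatively for intervals of the line, to which arcs reduce by the Cayley transform. This gives the $p_j$ their probabilistic meaning for every $\beta$, but our proofs do not use it.

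E.~Meckes asked for the asymptotic size of the set
$$
G(x,n):=\{j:p_j>Ce^{-xn}\},
$$
where $C>0$ is fixed. The answer involves the logarithmic energy $I(\nu):=-\iint\log|z-\zeta|\,d\nu(z)d\nu(\zeta)$ of probability measures on the unit circle. Define
$$
J(y):=\inf\{I(\nu):\nu(A)=y\},\qquad
\Lambda_\beta(x):=\sup_{0\le y\le1}\Big\{xy-\frac\beta2J(y)\Big\},
$$
and, for $\lambda\ge\ve>0$, the remainder
$$
\mathcal R_n:=\frac1{2\ve}\int_{\lambda-\ve}^{\lambda+\ve}|G(x,n)|\,dx-\frac n{2\ve}\big(\Lambda_\beta(\lambda+\ve)-\Lambda_\beta(\lambda-\ve)\big).
$$
The condition $\lambda\ge\ve$ is needed because $G(x,n)$ is eventually empty for $x<0$, whereas $\Lambda_\beta'(0)=\theta/2\pi$.

\begin{theorem}[L.~Kryvonos, E.~B.~Saff, \cite{KS}]\label{thKS}
Let $\beta=2$. For fixed $\theta$, $C$ and $\lambda\ge\ve>0$, one has $\mathcal R_n=o(n)$.
\end{theorem}

Our main result removes the averaging and the restriction on $\beta$. It also allows the arc and the threshold to depend on $n$ in any way.

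\begin{theorem}\label{thMain}
For every $\beta>0$ there is a constant $K_\beta$ such that for all $n\ge1$, $\theta\in(0,2\pi)$ and $t\in\R$,
\begin{equation}\label{main}
\Big|\#\Big\{j:p_j>\frac1{1+e^t}\Big\}-n\Lambda_\beta'\Big(\frac tn\Big)\Big|\le K_\beta\log\Big(2+\frac{n\sin(\theta/2)}{1+|t|}\Big).
\end{equation}
Consequently, if $x>0$ and $Ce^{-xn}\le1/2$, then
\begin{equation}\label{mainG}
\big||G(x,n)|-n\Lambda_\beta'(x)\big|\le K_{\beta,C}\log(2+1/x),
\end{equation}
and $\mathcal R_n=O(1)$ for fixed $\beta$, $C$ and $\lambda\ge\ve>0$.
\end{theorem}

The next theorem gives the matching lower bound.

\begin{theorem}\label{thSharp}
Fix $\beta,\theta,C$ and let $0<\lambda-\ve<\lambda+\ve<c_0:=\beta\log\cot(\theta/8)$. Then
\begin{equation}\label{limit}
\lim_{n\to\infty}\mathcal R_n=\frac12-\frac1\beta-\frac{\log C}{2\ve}\big(\Lambda_\beta'(\lambda+\ve)-\Lambda_\beta'(\lambda-\ve)\big).
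\end{equation}
The limit is zero for all such $\lambda,\ve$ if and only if $\beta=2$ and $C=1$. If $C\ne1$, the right side of \eqref{mainG} cannot be replaced by a function of $x$ that is $o(\log(1/x))$ as $x\to0$.
\end{theorem}

\noindent\textbf{Remark.} We do not claim that the logarithm is necessary in \eqref{main}, or in \eqref{mainG} when $C=1$.

\medskip
Both theorems are deduced from the following description of the law of $\N$.

\begin{theorem}\label{thLaw}
Let $\beta>0$.

i) Put $m=n-1$. The numbers $t_k:=\log(P_k/P_{k+1})$, $0\le k\le m$, are nondecreasing, and for $k_0\le k\le m-k_0$,
$$
t_k=\frac\beta2\,mJ'\Big(\frac km\Big)+O\Big(1+J''\Big(\frac km\Big)\Big).
$$
Here $k_0$ and the implied constant depend only on $\beta$.

ii) If $\theta$ is fixed and $k/n\to y\in(\theta/2\pi,1)$, then
$$
\log P_k=-\frac\beta2n^2J\Big(\frac kn\Big)+\Big(\frac\beta4-\frac12\Big)nJ'(y)+o(n).
$$
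\end{theorem}

For $\beta=2$ the $p_j$ are the eigenvalues of the prolate matrix, whose asymptotic study goes back to D.~Slepian \cite{Sl}. Nonasymptotic bounds were given by S.~Karnik, J.~Romberg and M.~A.~Davenport \cite{KRD}, and for the sine kernel by A.~Kulikov \cite{Ku}; see also \cite{Az}. In this case $F$ is a Toeplitz determinant, which C.~Charlier and T.~Claeys \cite{CC1,CC2} analyzed at exponentially small positive arguments.

For general $\beta$, D.~Holcomb and B.~Valk\'o \cite{HV} proved a large deviation principle for counts in the bulk limit. R.~Chhaibi, P.-L.~M\'eliot, J.~Najnudel and A.~Nikeghbali \cite{CMNN} obtained precise asymptotics of $F(e^t)$ for bounded $t$. The term of order $n$ in Theorem \ref{thLaw}\,ii) is the entropy correction familiar from F.~J.~Dyson's Coulomb fluid heuristics \cite{Dy}. The closest rigorous work is the expansion with fixed filling fractions of G.~Borot and A.~Guionnet \cite{BG}. After a localization argument it should give ii), and also i) when $\theta$ is fixed and $k/n$ stays away from $0$, $\theta/2\pi$ and $1$. Its hypotheses fail at these three values, where a component of the support disappears or the gaps close. The point of i) is that one estimate covers these transitions and arcs of every size.

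We use the first loop equation, a method due to K.~Johansson \cite{Jo}. To close it we need an optimal variance bound for the Cauchy transform on all scales. P.~Bourgade, K.~Mody and M.~Pain \cite{BMP} proved such a bound for one-cut analytic potentials. We obtain one for arbitrary weights from a discrete Pr\'ekopa--Leindler inequality. The ratio $P_k/P_{k+1}$ is then found by moving one charge along the diameter from $1$ to $-1$.

Section \ref{sec2} derives Theorems \ref{thMain} and \ref{thSharp} from Theorem \ref{thLaw}, which is proved in Section \ref{sec3}.

\section{Asymptotics for $|G(x,n)|$}\label{sec2}

Unless stated otherwise, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\beta$. We write $\vp:=\theta/2$ and $b:=\cos\vp$, and let $B$ be the complement of $A$ in the circle.

\subsection{Auxiliary results}

For $\omega=u+i\eta$ with $\eta>0$, let
$$
H(\omega):=i\cot\frac\omega2=\frac{\sinh\eta+i\sin u}{\cosh\eta-\cos u},\qquad
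D(\omega):=\cos\omega-b,\qquad R_\alpha:=1+\frac{b-\alpha}{D}.
$$
By the \textit{transform} of a positive measure $\mu$ on the circle we mean $\int H(\omega-\psi)\,d\mu(\psi)$. If $\mu$ is even, its transform is positive on the lines $u=0$ and $u=\pi$.

For $\alpha\in[-1,1]$, the principal root $s_\alpha:=\sqrt{R_\alpha}$ has positive real part and tends to $1$ as $\eta\to\infty$. It is therefore the transform of the probability measure
$$
d\nu_\alpha=\frac1{2\pi}\Big(\frac{\cos\psi-\alpha}{\cos\psi-b}\Big)_+^{1/2}d\psi .
$$
These are the minimizers found in \cite{KS}: if $q(\alpha):=\nu_\alpha(A)$, then $J(q(\alpha))=I(\nu_\alpha)$. Note that $q(-1)=1$, $q(b)=\vp/\pi$ and $q(1)=0$. The potential $U_\alpha(z):=-\int\log|z-e^{i\psi}|\,d\nu_\alpha(\psi)$ is continuous, and integration along radii gives
\begin{equation}\label{pot}
2U_\alpha(1)=\int_0^\infty(s_\alpha(i\eta)-1)\,d\eta,\qquad
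2U_\alpha(-1)=\int_0^\infty(s_\alpha(\pi+i\eta)-1)\,d\eta .
\end{equation}
We shall use the scales
$$
\sigma:=\sqrt{1-b},\quad\delta:=\sqrt{1-\alpha},\quad d:=\min(\sigma,\delta),\quad\bar\sigma:=\sqrt{1+b},\quad\bar\delta:=\sqrt{1+\alpha}.
$$

\begin{lemma}\label{lemJ}
Let $-1<\alpha<1$ and $y=q(\alpha)$.
\begin{enumerate}
\item[a)] $J'(y)=2U_\alpha(1)-2U_\alpha(-1)$, and $\frac\beta2J'(1)=c_0$.
\item[b)] $y\asymp\delta d/\sigma$. Hence $\delta\asymp y+\sqrt{y\sigma}$ and $\sigma+\delta\asymp\sigma+y$. Also $-q'(\alpha)\gtrsim1/(\sigma+\delta)$ for $\alpha\ne b$.
\item[c)] $1+J''(y)\asymp1+|\log(\delta/\sigma)|+|\log(\bar\delta/\bar\sigma)|$. This quantity changes by a bounded factor if $y$ and $1-y$ change by factors in $[1/2,2]$.
\item[d)] $\Lambda_\beta'$ is absolutely continuous, $|x|\Lambda_\beta''(x)\lesssim1$ and $\Lambda_\beta''(x)\lesssim\log(2+\sin\vp/|x|)$. For fixed $\theta$ and small $|x|$, $\Lambda_\beta''(x)\asymp\log(1/|x|)$.
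\end{enumerate}
\end{lemma}

\begin{proof}
a) Put $x(\alpha):=2U_\alpha(1)-2U_\alpha(-1)$. By \eqref{pot} it has the sign of $b-\alpha$. Since $\frac{d}{d\psi}U_\alpha(e^{i\psi})=-\frac12\im s_\alpha(\psi)$, the potential is constant on each component of the support and strictly monotone across each gap. Thus $U_\alpha\ge U_\alpha(1)$ on $A$ and $U_\alpha\ge U_\alpha(-1)$ on $B$, with equality $\nu_\alpha$-almost everywhere. For every probability measure $\mu$,
$$
I(\mu)\ge I(\nu_\alpha)+2\int U_\alpha\,d(\mu-\nu_\alpha)\ge J(y)+x(\alpha)(\mu(A)-y).
$$
So $x(\alpha)$ is a subgradient of $J$ at $y$. It depends continuously on $y$, because $q$ is strictly decreasing by \eqref{ell} below. Hence it equals $J'(y)$. For $\alpha=-1$ the integrals in \eqref{pot} are elementary, and $x(-1)=2\log\cot(\theta/8)$.

b) The substitution $w=1-\cos\psi$ gives
$$
y=\frac1\pi\int_0^{d^2}\Big(\frac{\delta^2-w}{(\sigma^2-w)w(2-w)}\Big)^{1/2}dw .
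$$
The range $w\le d^2/2$ gives the lower bound. The upper bound is trivial if $d\ge1$. If $d<1$, use $(\delta^2-w)/(\sigma^2-w)\le\delta^2/\sigma^2$ when $\delta\le\sigma$, and $\delta^2-w\le\delta^2$ otherwise.

Let $\alpha_-\le\alpha_+$ be the numbers $\alpha,b$ in increasing order, and set
$$
W^2:=(1-\alpha_-)(1+\alpha_+),\quad\kappa^2:=\frac{(1-\alpha_+)(1+\alpha_-)}{W^2},\quad\kappa'^2:=1-\kappa^2=\frac{2|\alpha-b|}{W^2}.
$$
Let $\bK\asymp\log(2/\kappa')$ and $\bK'\asymp\log(2/\kappa)$ be the complete elliptic integrals of the first kind with moduli $\kappa$ and $\kappa'$. Write $V(v):=|(v-\alpha)(v-b)(v^2-1)|$. Differentiation and the standard reductions \cite[3.147]{GR} give, for $\alpha\ne b$,
\begin{equation}\label{ell}
-q'(\alpha)=\frac1{2\pi}\int_{\alpha_+}^1\frac{dv}{\sqrt V}=\frac{\bK}{\pi W},\qquad
-x'(\alpha)=\frac12\int_{|v|>1}\frac{dv}{\sqrt V}=\frac{\bK'}W .
\end{equation}
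Since $W\lesssim\sigma+\delta$, the bound on $q'$ follows.

c) By \eqref{ell}, $J''=\pi\bK'/\bK$, with value $0$ at $\alpha=b$. Considering $\kappa\le1/2$ and $\kappa\ge1/2$ separately, we get $1+J''\asymp\bK'$. Moreover $\log(1/\kappa)=|\log(\delta/\sigma)|+|\log(\bar\delta/\bar\sigma)|$. The last assertion follows from b) and its counterpart for $B$.

d) By scaling we may take $\beta=2$. The function $\Lambda_2'$ is the inverse of $J'$ on $[x(1),x(-1)]$ and is constant on either side of this interval. At $x=x(\alpha)$ we have $\Lambda_2''=\bK/(\pi\bK')$. The integral of $1/W$ between $b$ and $\alpha$ lies between $|\alpha-b|/W$ and $2|\alpha-b|/W$, and $\bK'$ grows as $\alpha$ moves away from $b$. Therefore
$$
W\kappa'^2\lesssim|x|\le W\kappa'^2\bK' .
$$
This gives $|x|\Lambda_2''\lesssim\kappa'^2\bK\lesssim1$. If $\kappa\le1/2$, then $\Lambda_2''\lesssim1$. If $\kappa\ge1/2$, then $W\kappa\le\sin\vp\le W$ implies $\kappa'^2\asymp|x|/\sin\vp$, and so $\Lambda_2''\asymp\log(2+\sin\vp/|x|)$.
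\end{proof}

\subsection{Proof of Theorem \ref{thMain}}

\begin{proof}
We may assume $m=n-1\ge1$. Let $\mathcal L(t)$ be the logarithm in \eqref{main}, and put
$$
Q(t):=m\Lambda_\beta'(t/m),\qquad\mathsf k(t):=\#\{k:t_k<t\},\qquad\mathsf n(t):=\#\{j:|z_j|<e^t\}.
$$
Thus $\mathsf n(t)$ is the count in \eqref{main}. By Lemma \ref{lemJ}\,d), for each fixed $c$,
\begin{equation}\label{Q}
Q(t)=n\Lambda_\beta'(t/n)+O(1),\qquad Q(t+c)-Q(t-c)=O_c(\mathcal L(t)).
\end{equation}

\textbf{Step 1.} Locating the largest term of $F(e^t)$.

Let $T(v):=\frac\beta2mJ'(v/m)$, so that $Q(T(v))=v$. If $2j\le k\le m-2j$, Lemma \ref{lemJ}\,c) gives
$$
|T(k\pm j)-T(k)|+\beta j/2\gtrsim j\,(1+J''(k/m)).
$$
By Theorem \ref{thLaw}\,i) we can therefore fix $j=j(\beta)\ge k_0$ such that, for these $k$,
$$
T(k-j)-\beta j/2\le t_k\le T(k+j)+\beta j/2 .
$$
Hence $Q(t_k+\beta j/2)\ge k-j$ and $Q(t_k-\beta j/2)\le k+j$. The $t_k$ are nondecreasing and at most $4j$ indices were excluded. It follows that, for all $t$,
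$$
Q(t-\beta j/2)-4j\le\mathsf k(t)\le Q(t+\beta j/2)+4j .
$$
By \eqref{Q},
\begin{equation}\label{mode}
\mathsf k(t)=n\Lambda_\beta'(t/n)+O(\mathcal L(t)).
\end{equation}

\textbf{Step 2.} Passing to the zeros.

Fix $t$ and put $k=\mathsf k(t)$. The number $\Omega$ of indices $i$ with $|t_i-t|<6$ is $O(\mathcal L(t))$, by \eqref{Q} and \eqref{mode}. For every $i$ we have $P_ie^{it}\le P_ke^{kt}e^{6\Omega-6|i-k|}$. Hence the subharmonic function
$$
w(s):=\log\frac{|F(e^{t+s})|}{P_ke^{k(t+\re s)}}
$$
is at most $6\Omega+2$ in the disk $|s|\le5$. Since $w(0)\ge0$, its integral over the disk is nonnegative. So the integral of $|w|$ over the disk is $O(\mathcal L(t))$.

By Jensen's formula, $M(t):=\frac1{2\pi}\int_{-\pi}^\pi\log|F(e^{t+iu})|\,du$ is convex, with left derivative $\mathsf n(t)$. The disk contains the rectangle $[-2,2]\times[-\pi,\pi]$. Thus the convex function $v\mapsto M(t+v)-\log P_k-k(t+v)$ has norm $O(\mathcal L(t))$ in $L^1[-2,2]$. By convexity, its value and its one-sided derivatives at $0$ obey the same bound:
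\begin{equation}\label{jensen}
\mathsf n(t)=\mathsf k(t)+O(\mathcal L(t)),\qquad M(t)=\log P_{\mathsf k(t)}+t\,\mathsf k(t)+O(\mathcal L(t)).
\end{equation}
Together with \eqref{mode}, this proves \eqref{main}.

If $Ce^{-xn}\le1/2$, then $|G(x,n)|=\mathsf n(t)$ with $t=\log(e^{xn}/C-1)=xn+O_C(1)$. So \eqref{mainG} follows from \eqref{main} and \eqref{Q}. The remaining $x\ge0$ fill an interval of length $O_C(1/n)$, on which the error is at most $n$. Integrating in $x$ gives $\mathcal R_n=O(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thSharp}}

\begin{proof}
Here the constants may depend on all fixed parameters. Let $0<x<c_0$ and $t=nx-\log C+o(1)$. By \eqref{mode}, $k=\mathsf k(t)$ is within $O(1)$ of the real number that maximizes $kt-\frac\beta2n^2J(k/n)$. In particular $k/n\to y\in(\theta/2\pi,1)$, where $\frac\beta2J'(y)=x$. Theorem \ref{thLaw}\,ii) and \eqref{jensen} give
\begin{align*}
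\frac{M(t)}n&=n\Lambda_\beta\Big(\frac tn\Big)+\Big(\frac12-\frac1\beta\Big)x+o(1)\\
&=n\Lambda_\beta(x)-\Lambda_\beta'(x)\log C+\Big(\frac12-\frac1\beta\Big)x+o(1).
\end{align*}
For large $n$ and all $x\in[\lambda-\ve,\lambda+\ve]$,
$$
\mathsf n(nx-\log C-1/n)\le|G(x,n)|\le\mathsf n(nx-\log C).
$$
Integrating, and using that $M$ is a primitive of $\mathsf n$, we obtain \eqref{limit}.

If $C=1$, the limit is $\frac12-\frac1\beta$. If $C\ne1$, take $\lambda=2\ve$. For small $\ve$ the limit then has absolute value of order $\log(1/\ve)$, by Lemma \ref{lemJ}\,d). This proves the last two assertions.
\end{proof}

\section{The gas with a prescribed number of points on the arc}\label{sec3}

\subsection{A concentration inequality}

We use the following result. Floors and ceilings are taken coordinatewise.

\begin{theorem}[B.~Klartag, J.~Lehec, \cite{KL}; D.~Halikias, B.~Klartag, B.~A.~Slomka, \cite{HKS}]\label{thPL}
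Suppose that $f_1,f_2,f_3,f_4:\Z^N\to[0,\infty)$ satisfy
$$
f_1(v)f_2(w)\le f_3\Big(\Big\lfloor\frac{v+w}2\Big\rfloor\Big)f_4\Big(\Big\lceil\frac{v+w}2\Big\rceil\Big)\quad\text{for all }v,w\in\Z^N.
$$
Then $(\sum f_1)(\sum f_2)\le(\sum f_3)(\sum f_4)$.
\end{theorem}

Applied to counting functions, the two roundings merge two configurations and deal the points out alternately. This operation is known not to decrease a product of totally positive minors \cite{Sk,FP}. For Vandermonde products we compute the gain exactly.

\begin{theorem}\label{thConc}
Let $\mu$ be a finite positive Borel measure on the circle. Let $\theta_1,\dots,\theta_m$ have law proportional to $\Delta^\beta d\mu^{\otimes m}$, possibly conditioned on exactly $k$ points lying in a given arc, and assume the normalizing constant is positive. If $f$ is a real $C^1$ function on the circle and $S=\sum f(\theta_j)$, then
$$
\log\E e^{S-\E S}\le\pi\|f'\|+\frac4\beta\|f'\|^2,\qquad\|f'\|^2:=\frac1{2\pi}\int_{-\pi}^\pi f'(\psi)^2\,d\psi .
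$$
Without the conditioning, the number of points in an arc has a log-concave distribution.
\end{theorem}

\begin{proof}
All integrands are continuous. Approximating $\mu$ separately on the arc and on its complement, we may assume that it consists of atoms $\psi_1,\dots,\psi_N$. List them in cyclic order, beginning with those in the arc. Encode a set $X$ of $m$ atoms by the vector $h_X(i):=|X\cap\{\psi_1,\dots,\psi_i\}|$ in $\Z^N$.

For two such sets $X_1,X_2$, the vectors $\lfloor(h_{X_1}+h_{X_2})/2\rfloor$ and $\lceil(h_{X_1}+h_{X_2})/2\rceil$ encode sets $X_-$ and $X_+$ of $m$ atoms, with
\begin{equation}\label{union}
\mathbf 1_{X_-}+\mathbf 1_{X_+}=\mathbf 1_{X_1}+\mathbf 1_{X_2}.
\end{equation}
If $X_1$ and $X_2$ have $2k$ points in the arc between them, then each of $X_\pm$ has $k$.

Regard $h:=h_{X_1}-h_{X_2}$ and $h^*:=h_{X_+}-h_{X_-}$ as step functions on the circle, with jumps $\epsilon_i$ and $\epsilon_i^*$ at $\psi_i$. Then $h^*\in\{0,1\}$ is the parity of $h$, and $|\epsilon_i|=|\epsilon^*_i|\le1$. The function
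$$
\Gamma(u,v):=(h(u)-h(v))^2-(h^*(u)-h^*(v))^2
$$
is thus nonnegative and vanishes near the diagonal. Let $L_\rho(u):=-\log|1-\rho e^{iu}|$. Using \eqref{union}, and then integrating by parts twice, we get
\begin{align*}
\log\frac{\Delta(X_-)\Delta(X_+)}{\Delta(X_1)\Delta(X_2)}
&=\lim_{\rho\uparrow1}\frac14\sum_{i,j}(\epsilon_i\epsilon_j-\epsilon_i^*\epsilon_j^*)L_\rho(\psi_i-\psi_j)\\
&=\lim_{\rho\uparrow1}\frac18\iint\Gamma(u,v)L_\rho''(u-v)\,du\,dv
=\frac18\iint\frac{\Gamma(u,v)}{|e^{iu}-e^{iv}|^2}\,du\,dv .
\end{align*}

Let $\tau$ and $\tau^*$ be the standard deviations of $h$ and $h^*$ for normalized arc length. Then $\iint\Gamma=8\pi^2(\tau^2-\tau^{*2})$, so $\tau^*\le\tau$. Also $\tau^*\le1/2$. Since $|e^{iu}-e^{iv}|\le2$, the logarithm above is at least $\frac{\pi^2}4(\tau-\tau^*)^2$. On the other hand,
\begin{align*}
S(X_1)-S(X_2)=-\int f'h&\le\pi\|f'\|+2\pi\|f'\|(\tau-\tau^*)\\
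&\le\pi\|f'\|+\frac4\beta\|f'\|^2+\frac{\beta\pi^2}4(\tau-\tau^*)^2 .
\end{align*}
Let $p(X)$ be the probability of $X$. The masses of the atoms cancel by \eqref{union}, and therefore
$$
p(X_1)e^{S(X_1)}\,p(X_2)e^{-S(X_2)}\le e^{\pi\|f'\|+4\|f'\|^2/\beta}\,p(X_-)p(X_+).
$$
Extend these functions by zero to $\Z^N$. Theorem \ref{thPL} bounds $\E e^S\,\E e^{-S}$ by the exponential on the right, and $\E e^{-S}\ge e^{-\E S}$.

For log-concavity, apply Theorem \ref{thPL} to the restrictions of $p$ to the sets with $k-1$, $k+1$, $k$ and $k$ points in the arc.
\end{proof}

The class of ensembles in Theorem \ref{thConc} is invariant under the automorphisms $\phi(\zeta)=(\zeta-z)/(1-\bar z\zeta)$ of the disk, because $|\phi(\zeta_1)-\phi(\zeta_2)|^2=|\phi'(\zeta_1)\phi'(\zeta_2)|\,|\zeta_1-\zeta_2|^2$. For $z=e^{i\omega}$,
$$
H(\omega-\psi)=\coth\eta+\frac{e^{iu}}{\sinh\eta}\,\overline{\phi(e^{i\psi})}.
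$$
Put $\hat g(\omega):=\sum H(\omega-\theta_j)$ and $g:=\E\hat g$. Applying the theorem to the image ensemble, we find
\begin{equation}\label{conc}
\log\E\exp\re\big(s\sinh\eta\,(\hat g-g)\big)\le3|s|+2|s|^2/\beta,\qquad s\in\mathbb C .
\end{equation}
In particular, $\E|\hat g-g|^2\lesssim\sinh^{-2}\eta$.

\subsection{The loop equation}

For $m=k+l$ let
$$
Z_{k,l}:=\frac1{k!\,l!}\int_{A^k\times B^l}\Delta^\beta\,d\theta_1\cdots d\theta_m .
$$
Then $P_k$ is proportional to $Z_{k,n-k}$, with a factor independent of $k$ and $\theta$. For $-1<a<1$, let $\E^a_{k,l}$ denote expectation for the density proportional to $\Delta^\beta\prod|e^{i\theta_j}-a|^\beta$ on $A^k\times B^l$. This law is invariant under changing the sign of all angles, and it satisfies \eqref{conc}.

Put $v(\psi):=\log|e^{i\psi}-a|$ and $\gamma:=4/\beta-2$. If $\xi$ is smooth and $\xi(\pm\vp)=0$, integration by parts gives
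$$
\E\Big[\sum_{i,j}(\xi(\theta_i)-\xi(\theta_j))\cot\frac{\theta_i-\theta_j}2+\gamma\sum_j\xi'(\theta_j)+4\sum_j\xi(\theta_j)v'(\theta_j)\Big]=0,
$$
where the diagonal terms equal $2\xi'(\theta_j)$. We take
$$
\xi(\psi)=(\cos\psi-b)H(\omega-\psi)=D(\omega)H(\omega-\psi)+i(\sin\omega+\sin\psi).
$$
With $H_j:=H(\omega-\theta_j)$, we have the identities
\begin{align*}
(H_i-H_j)\cot\frac{\theta_i-\theta_j}2&=i(1-H_iH_j),\\
(\sin\theta_i-\sin\theta_j)\cot\frac{\theta_i-\theta_j}2&=\cos\theta_i+\cos\theta_j .
\end{align*}
Let a dot denote $\partial/\partial\eta$ at fixed $a$. Using symmetry and \eqref{conc}, we arrive at
\begin{equation}\label{loop}
g^2=m^2R_\alpha+\gamma\dot g+Y+O(\sinh^{-2}\eta).
\end{equation}
Here, with $\chi(\psi):=v'(\psi)\sin\psi$, the function $Y$ and the real number $\alpha$ are defined by
\begin{gather}
Y:=-4i\,\E\sum H_jv'(\theta_j)=4\,\E\sum\frac{\chi(\theta_j)}{\cos\theta_j-\cos\omega},\notag\\
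m^2(b-\alpha)=(2m+\gamma)\,\E\sum\cos\theta_j+4\,\E\sum\chi(\theta_j).\label{alpha}
\end{gather}

We have $|\chi|\le1$, $|\dot g|\le\re g/\sinh\eta$, and
\begin{equation}\label{prod}
|\cos\psi-\cos\omega|^2=(\cosh\eta-\cos(u-\psi))(\cosh\eta-\cos(u+\psi)).
\end{equation}
The arithmetic--geometric mean inequality and symmetry give $|Y|\le4\re g/\sinh\eta$. Thus
\begin{equation}\label{rough}
|g^2-m^2R_\alpha|\lesssim|g|/\sinh\eta+\sinh^{-2}\eta .
\end{equation}
If $\re r\gtrsim|r|$, then $|g+r|\asymp|g|+|r|$, since $\re g>0$. Consequently,
\begin{equation}\label{root}
\re r\gtrsim|r|\ \text{ and }\ |m^2R_\alpha-r^2|\lesssim|r|/\eta\quad\Longrightarrow\quad|g-r|\lesssim1/\eta .
\end{equation}
Indeed, this is trivial if $|g|+|r|\le1/\eta$, and otherwise we divide $g^2-r^2$ by $g+r$.

We need three facts about the transform $g$ of any even measure $\mu$ without atoms. First, by the Schwarz--Pick lemma, $\re g\asymp|g|\asymp g(i\eta)$ within bounded hyperbolic distance of $i\eta$. Second, integrating $H$ gives, for $0<u<\pi$ and $T>0$,
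\begin{equation}\label{count}
\pi\mu([-u,u])=\int_0^u\re g(u'+iT)\,du'+\int_0^T\im g(u+i\eta)\,d\eta .
\end{equation}
Third,
\begin{equation}\label{end}
\Big|\int_0^T\im g(u+i\eta)\,d\eta-\sinh T\,\im g(u+iT)\Big|\le2\sinh T\,\re g(u+iT).
\end{equation}
It suffices to check \eqref{end} for $g=H$ and all real $u$. With $w=\tanh(T/2)\cot(u/2)$, the left side is $2|\arctan w-w/(1+w^2)|\le\pi w^2/(1+w^2)$. The right side is at least $4w^2/(1+w^2)$.

From now on $\alpha_0$ is defined by $q(\alpha_0)=k/m$, and $\delta,\bar\delta,d$ refer to $\alpha_0$.

\begin{lemma}\label{lemAlpha}
For $k,l\ge1$ and every $a\in(-1,1)$, we have $|\alpha-\alpha_0|\lesssim(\sigma+\delta)/m$.
\end{lemma}

\begin{proof}
Rotation by $\pi$ exchanges the roles of $A$ and $B$ and changes the signs of $a,b,\alpha,\alpha_0$. Since $\sigma\ge1$ when $\vp\ge\pi/2$, we may assume $\vp\le\pi/2$. Let $\tilde\alpha$ be the point of $[-1,1]$ nearest to $\alpha$, and put
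$$
r:=ms_{\tilde\alpha},\qquad\ell:=\vp+|b-\tilde\alpha|^{1/2}\asymp\sigma+q(\tilde\alpha).
$$

\textbf{Step 1.} Bounding $\alpha-\tilde\alpha$.

On the lines $u=0$ and $u=\pi$ the function $g$ is real, so \eqref{rough} gives $-m^2R_\alpha\lesssim\eta^{-2}$. At $\omega=i\sqrt{\sigma/m}$ this yields $\alpha-1\lesssim\sigma/m+m^{-2}$. At $\omega=\pi+i/\sqrt m$ it yields $-1-\alpha\lesssim1/m$. Hence
\begin{equation}\label{clamp}
m^2|\alpha-\tilde\alpha|\lesssim1+m\ell .
\end{equation}
Note also that $|b-\tilde\alpha|\asymp\ell^2$ whenever $\alpha\ne\tilde\alpha$.

\textbf{Step 2.} Showing that $|k-mq(\tilde\alpha)|\lesssim1$.

By \eqref{rough} and \eqref{clamp},
\begin{equation}\label{top}
k\lesssim\vp\,g(i\vp)\lesssim1+m\ell .
\end{equation}
This settles the case $m\ell\le1$. Assume $m\ell\ge1$, and apply \eqref{count} with $u=T=\vp$ to $g$ and to $r$.

On the horizontal segment, $\re r\asymp|r|\asymp m\ell/\vp$ and $|D|\asymp\vp^2$. So $|g-r|\lesssim1/\vp$ by \eqref{clamp} and \eqref{root}, and this segment contributes $O(1)$.

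On the vertical segment, $D=b(\cosh\eta-1)-i\sin\vp\sinh\eta$. It satisfies $|\re D|\le\frac12|\im D|$ and $|D|\asymp\vp\eta$. Therefore $\re r\asymp|r|$ and
$$
\eta|r|\asymp\rho(\eta):=m\big(\eta^2+\eta|b-\tilde\alpha|/\vp\big)^{1/2}.
$$
Step 1 gives $|m^2R_\alpha-r^2|\lesssim|r|/\sqrt{\vp\eta}$, so $|g-r|\lesssim1/\eta$ by \eqref{root}. Next, $1-\cos(\vp+|\psi|)\gtrsim\vp^2+\psi^2$ for $|\psi|\le\pi$. By \eqref{prod}, the Cauchy--Schwarz inequality and \eqref{top},
$$
|Y|\lesssim\Big(\frac{\re g}\eta\cdot\frac{g(i\vp)}\vp\Big)^{1/2}\lesssim\frac{|g|+|r|}{\sqrt{\vp\eta}} .
$$
Subtract $r^2$ from \eqref{loop} and divide by $g+r$. Since
$$
\frac{\dot g}{g+r}-\frac{\dot g}{2g}=\frac{\dot g\,(g-r)}{2g(g+r)}=O\Big(\frac1{\eta\rho(\eta)}\Big),
$$
we obtain
\begin{equation}\label{wkb}
g-r=\frac\gamma2\frac{\dot g}g+O\Big(\frac1{\sqrt{\vp\eta}}+\frac1{\eta\rho(\eta)}\Big).
\end{equation}

Choose $\eta_0\le\vp$ with $\rho(\eta_0)=1/2$. Since $\rho(\eta)/\sqrt\eta$ is increasing, the error in \eqref{wkb} has bounded integral over $[\eta_0,\vp]$. The integral of $\im(\dot g/g)$ is an increment of $\arg g$, so its modulus is at most $\pi$. Finally, $\eta_0(|g|+|r|)\lesssim1$ at height $\eta_0$. By \eqref{end}, the range $[0,\eta_0]$ also contributes $O(1)$.

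\textbf{Step 3.} Conclusion.

Since $k\ge1$, Step 2 gives $q(\tilde\alpha)\lesssim k/m$. By Lemma \ref{lemJ}\,b), $\ell+1/m\lesssim\sigma+\delta$, and $-q'\gtrsim1/(\sigma+\delta)$ between $\tilde\alpha$ and $\alpha_0$. The lemma now follows from Step 2 and \eqref{clamp}.
\end{proof}

\subsection{Proof of Theorem \ref{thLaw}\,i)}

We first compute the cost of adding one point to the arc.

\begin{lemma}\label{lemAdd}
There is $k_0=k_0(\beta)$ such that for $k\ge k_0$, $l\ge1$ and $m=k+l$,
$$
\log\frac{Z_{k+1,l}}{Z_{k,l}}=-\beta mU_{\alpha_0}(1)+\Big(\frac\beta2-1\Big)\log m+O(\mathcal E),\qquad\mathcal E:=1+|\log(\delta/\sigma)| .
$$
\end{lemma}

\begin{proof}
Put $r:=ms_{\alpha_0}$ and let $0<\eta\le1$. In the disk $|\omega-i\eta|\le\eta/2$,
$$
\re r\asymp|r|\asymp m\frac{\eta+\delta}{\eta+\sigma},\qquad|D|\asymp(\eta+\sigma)^2 .
$$
By Lemma \ref{lemAlpha}, in this disk and for every $a$,
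$$
|m^2R_\alpha-r^2|\lesssim|r|\,w(\eta),\qquad w(\eta):=\frac{\sigma+\delta}{(\eta+\sigma)(\eta+\delta)}\le\frac1\eta .
$$
Now \eqref{root} and Cauchy's estimate give
\begin{equation}\label{local}
|g(i\eta)-r(i\eta)|\lesssim\eta^{-1},\qquad|\dot g(i\eta)-\dot r(i\eta)|\lesssim\eta^{-2}.
\end{equation}
By Lemma \ref{lemJ}\,b), $r(i\eta)\asymp k/d$ for $\eta\le d$.

\textbf{Step 1.} Choosing a microscopic window.

Let $\eta_1:=L^2d/k$, where $L\ge1$ is to be chosen and $k\ge k_0:=\lceil2L^2\rceil$. Then $\eta_1\le d/2\le\min(1,\vp)$. Let $\mathsf w$ be the expected number of angles in $[-\eta_1,\eta_1]$ under $\E^0_{k+1,l}$, and put
$$
\Sigma(\eta):=\E^0_{k+1,l}\sum\frac{\eta^2}{\eta^2+\theta_j^2}.
$$
For this ensemble $\Sigma(\eta)\asymp\eta g(i\eta)$, and its value of $\delta$ is comparable to ours. Applying \eqref{local} to it, we find $c_1,c_2>0$, depending only on $\beta$, such that
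$$
c_1k\eta/d-c_2\le\Sigma(\eta)\le c_2(k\eta/d+1),\qquad0<\eta\le d/2 .
$$
Splitting the sum at $|\theta_j|=\eta_1$ gives
$$
c_1L-c_2\le\Sigma(\eta_1/L)\le\mathsf w+2L^{-2}\Sigma(\eta_1)\le\mathsf w+4c_2 .
$$
Fix $L=L(\beta)$ with $c_1L\ge5c_2+1$. Since $\mathsf w\le2\Sigma(\eta_1)$, we get $\mathsf w\asymp1$. In terms of
$$
\Psi(u+i\eta):=\E^0_{k,l}\prod_j\big(2\cosh\eta-2\cos(u-\theta_j)\big)^{\beta/2},\qquad\eta\ge0,
$$
this reads
\begin{equation}\label{window}
\frac{Z_{k+1,l}}{Z_{k,l}}\asymp\int_{-\eta_1}^{\eta_1}\Psi(u)\,du .
\end{equation}

\textbf{Step 2.} Moving the charge off the circle.

With $a=e^{-\eta_1}$ we have
$$
\frac{\Psi(u)}{\Psi(i\eta_1)}=\E^a_{k,l}\prod_j\Xi(u,\theta_j)^{\beta/2},\qquad\Xi(u,\psi):=\frac{1-\cos(u-\psi)}{\cosh\eta_1-\cos\psi}.
$$
If $|u|\le\eta_1$, then $1-\cos u\le\cosh\eta_1-1$, and hence
$$
\log\Xi\le\Xi-1\le\sin u\,\im H(i\eta_1-\psi).
$$
Since $\im g(i\eta_1)=0$, it follows from \eqref{conc} that $\Psi(u)\lesssim\Psi(i\eta_1)$.

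In the other direction,
$$
-\frac1{2\eta_1}\int_{-\eta_1}^{\eta_1}\log\Xi(u,\psi)\,du\lesssim\frac{\eta_1^2}{\eta_1^2+\psi^2},\qquad|\psi|\le\pi .
$$
For $|\psi|\le2\eta_1$ this holds because $\Xi\asymp(u-\psi)^2/\eta_1^2$. For $|\psi|>2\eta_1$ it follows from
$$
\big(\Xi(u,\psi)\,\Xi(-u,\psi)\big)^{-1/2}=1+\frac{\cosh\eta_1-\cos u}{\cos u-\cos\psi}=1+O(\eta_1^2/\psi^2).
$$
By Jensen's inequality, the average of $\Psi(u)/\Psi(i\eta_1)$ over the window is at least $\exp(-O(\eta_1g(i\eta_1)))$. This is $\gtrsim1$ by \eqref{local}. So \eqref{window} becomes
\begin{equation}\label{lift}
Z_{k+1,l}/Z_{k,l}\asymp\eta_1\Psi(i\eta_1).
\end{equation}

\textbf{Step 3.} Moving the charge to the origin.

Let $g_*(\eta)$ be the value of $g(i\eta)$ for the choice $a=e^{-\eta}$, and write $r=r(i\eta)$. Then $\frac d{d\eta}\log\Psi(i\eta)=\frac\beta2g_*(\eta)$, and $\log\Psi(i\eta)-\frac\beta2m\eta\to0$ as $\eta\to\infty$. By \eqref{pot} and $\int_0^{\eta_1}r\,d\eta\lesssim1$,
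\begin{equation}\label{psi}
\log\Psi(i\eta_1)=-\beta mU_{\alpha_0}(1)-\frac\beta2\int_{\eta_1}^\infty(g_*-r)\,d\eta+O(1).
\end{equation}
For $\eta\ge1$ we have $r\asymp m$. So \eqref{rough} and Lemma \ref{lemAlpha} give $|g_*-r|\lesssim e^{-\eta}$.

Let $\eta\le1$. For $a=e^{-\eta}$ and $\omega=i\eta$ we have
$$
v'(\theta_j)=-\tfrac12\im H_j,\qquad H_j^2=1-2\dot H_j,\qquad|H_j|^2=2\coth\eta\,\re H_j-1 .
$$
Hence $Y=\E\sum(H_j^2-|H_j|^2)=2m-2\dot g-2g\coth\eta$. Insert this into \eqref{loop}, and use \eqref{local} and the trivial bound $\eta g\lesssim m$. The result is
\begin{equation}\label{radial}
g_*-r=-\frac1\eta+O\Big(\frac{|\dot r|}r+w+\frac mr+\frac1{\eta^2r}\Big).
\end{equation}

The function $s_{\alpha_0}(i\eta)$ passes monotonically from $\delta/\sigma$ to $1$, so $\int_0^\infty|\dot r|/r\le\mathcal E$. Direct integration gives $\int_0^\infty w\lesssim\mathcal E$. Also $m/r\lesssim1+w$. The last term is $O(d/(k\eta^2))$ for $\eta\le d$. For $\eta\ge d$ it is $O(w)$, because then
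$$
\frac{(\eta+\sigma)^2}{m\eta^2}\lesssim\frac{\sigma^2}{md^2}\asymp\frac{\sigma+\delta}k .
$$
So the error in \eqref{radial} has integral $O(\mathcal E)$ over $[\eta_1,1]$, and the integral in \eqref{psi} equals $\log\eta_1+O(\mathcal E)$. Since $\eta_1\asymp\sigma/(m\delta)$, the lemma follows from \eqref{lift}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thLaw}\,i)]
The $t_k$ are nondecreasing by Theorem \ref{thConc}. With $l=m-k$ we have $t_k=\log(Z_{k,l+1}/Z_{k+1,l})$. Apply Lemma \ref{lemAdd} to $A$ and, after rotation by $\pi$, to $B$. The multiples of $\log m$ cancel, and we get
$$
t_k=\beta m\big(U_{\alpha_0}(1)-U_{\alpha_0}(-1)\big)+O\big(1+|\log(\delta/\sigma)|+|\log(\bar\delta/\bar\sigma)|\big).
$$
It remains to use Lemma \ref{lemJ}\,a) and c).
\end{proof}

\subsection{Proof of Theorem \ref{thLaw}\,ii)}

\begin{proof}
Now $k+l=n$ and $a=0$, so that $Y=0$. In Steps 1 and 2 the constants may also depend on $\vp$ and $y$. Let $q(\alpha_\infty)=y$. Then $-1<\alpha_\infty<b$, and $\alpha\to\alpha_\infty$ by Lemma \ref{lemAlpha}. Write $U=U_{\alpha_\infty}$, and fix $\vp<u<u_1<\arccos\alpha_\infty$.

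\textbf{Step 1.} The expected number of angles in $(\vp,u_1]$ is exponentially small.

The density of angles at $\psi\in B$ is $\Psi(\psi)Z_{k,l-1}/Z_{k,l}$, where $\Psi$ is formed with $\E^0_{k,l-1}$. By Lemma \ref{lemAdd} for $B$,
$$
\log(Z_{k,l}/Z_{k,l-1})=-\beta nU(-1)+o(n).
$$
By \eqref{local}, the mean empirical measure under $\E^0_{k,l-1}$ converges weakly to $\nu_{\alpha_\infty}$. For fixed $\eta>0$, Theorem \ref{thConc} therefore gives, uniformly in $\psi$,
$$
\log\Psi(\psi)\le\log\Psi(\psi+i\eta)\le\frac{\beta n}2\int\log\big(2\cosh\eta-2\cos(\psi-\psi')\big)\,d\nu_{\alpha_\infty}(\psi')+o(n).
$$
As $\eta\to0$, the integral tends uniformly to $-2U(e^{i\psi})$. Since $U(e^{i\psi})>U(-1)$ on $[\vp,u_1]$, the claim follows.

\textbf{Step 2.} Refining Lemma \ref{lemAlpha}.

Put $r:=ns_\alpha$, and consider $\omega=u+i\eta$ with $\eta\ge\eta_0:=n^{-2/3}$. There $|r|\asymp n$. By Step 1, $|\dot g|\lesssim ne^{-\eta}$ and $\re g+\re r\lesssim n\eta$. Equation \eqref{loop} shows that $g^2/r^2\to1$ uniformly. By continuity from $\eta=\infty$, also $g/r\to1$ uniformly. Hence
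$$
g-r=\frac\gamma2\frac{\dot g}g+o(1)e^{-\eta}+O\Big(\frac1{n\sinh^2\eta}\Big).
$$
Since $\arg g(u+i\eta_0)\to\pi/2$, we get $\int_{\eta_0}^\infty\im(g-r)\,d\eta\to-\gamma\pi/4$.

At height $\eta_0$, both $\eta_0|g-r|$ and $\eta_0(\re g+\re r)$ tend to zero. So $\int_0^{\eta_0}\im(g-r)\,d\eta\to0$ by \eqref{end}. Now \eqref{count} with $T\to\infty$ and Step 1 yield
\begin{equation}\label{shift}
nq(\alpha)=k+\gamma/4+o(1).
\end{equation}

\textbf{Step 3.} Varying the arc.

The flow of the vector field $\sin\psi\,\partial_\psi$ moves the endpoint $\vp$ with speed $\sin\vp$. It changes $\log|e^{i\psi}-e^{i\psi'}|$ at the rate $(\cos\psi+\cos\psi')/2$. Changing variables along this flow and using \eqref{alpha}, we get
$$
\sin\vp\,\frac{\partial\log P_k}{\partial\vp}=\Big(1+\frac\beta2(n-1)\Big)\E\sum\cos\theta_j=\frac\beta4n^2(b-\alpha).
$$

Let $y_n:=(k+\gamma/4)/n$, and define $\alpha_*$ by $q(\alpha_*)=y_n$. Over time $h$, the same flow changes the energy of a probability measure $\nu$ by $-h\int\cos\psi\,d\nu+O(h^2)$, uniformly in $\nu$. Apply this to the minimizers for two nearby arcs. The expansion of $s_{\alpha_*}$ at $i\infty$ gives $\int\cos\psi\,d\nu_{\alpha_*}=(b-\alpha_*)/2$, which is continuous in $\vp$. It follows that $\sin\vp\,\partial J(y_n)/\partial\vp=-(b-\alpha_*)/2$. Thus
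\begin{equation}\label{deriv}
\frac\partial{\partial\vp}\Big(\log P_k+\frac\beta2n^2J(y_n)\Big)=\frac{\beta n^2(\alpha_*-\alpha)}{4\sin\vp}.
\end{equation}

We integrate \eqref{deriv} over $\theta/2\le\vp\le\pi k/n$. By Lemmas \ref{lemAlpha} and \ref{lemJ}\,b), the right side is $O(n)$ uniformly. By \eqref{shift}, it is $o(n)$ for each fixed $\vp<\pi y$. So the integral is $o(n)$ by dominated convergence.

At $\vp=\pi k/n$ we have $J(k/n)=J'(k/n)=0$, and hence $n^2J(y_n)=O(1)$. For this arc, \eqref{mode} shows that the most likely value of $\N$ is $k+O(\log n)$. Its probability is at least $1/(n+1)$, and by part i) the intervening $t_i$ are $O(\log n)$. Hence $\log P_k=O(\log^2n)$ for this arc.

For the original arc we conclude that $\log P_k=-\frac\beta2n^2J(y_n)+o(n)$. Expanding $J$ about $k/n$ and using $-\beta\gamma/8=\beta/4-1/2$ completes the proof.
\end{proof}

\end{document}
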